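\documentclass[conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}
\title{Quantum Limits and Localized Control of Mean Field Games on the Margulis Graphexon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which agents a regulator has to reach in order to steer a mean field game on an expander limit. The setting is the scalar linear-quadratic game of Zhang and Caines on the graphexon limit of the Gabber-Galil-Margulis graphs, with nonzero drift coupling, stable uncoupled dynamics and a real Riccati solution. The regulator applies a temporary incentive through a continuous profile $\beta\not\equiv0$ on the torus of labels. We prove that the equilibrium mean field is approximately controllable for every such $\beta$. It is exactly controllable if and only if the zero set of $\beta$ contains no finite orbit of the group of even words in the Margulis maps. A Turing-type instability can be suppressed for all initial data if and only if the zero set contains no finite orbit of the full group. Both criteria follow from a complete classification of the quantum limits of the graphexon operator. At each nonzero point of its continuous spectrum, the limiting energy distributions of approximate eigenfunctions are precisely the invariant probability measures.
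\end{abstract}

\section{Introduction}

Mean Field Games (MFGs) \cite{LL,HMC} describe equilibria of large populations, and their graphon version \cite{CH} allows the agents to interact through a dense network. Zhang and Caines \cite{ZC} recently treated a class of bounded-degree networks. For the Gabber-Galil-Margulis expanders \cite{GG}, their limit is a graphexon on the two-dimensional torus, whose operator $\G$ averages a function over four toral automorphisms. On mean-zero functions, $\G$ has purely absolutely continuous spectrum $[-\sqrt3/2,\sqrt3/2]$, and a strong coupling can make part of this spectrum unstable.

We ask whether this instability can be removed by acting on only some of the agents, and if so, on which ones. On a finite network the Hautus test \cite{Hautus} gives the answer: no unstable eigenvector may vanish on the actuated set. Here there are no nonconstant eigenfunctions. One has to know instead where approximate eigenfunctions can concentrate, that is, one has to find the \emph{quantum limits} of $\G$.

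Several neighboring control problems have been studied. Gao and Caines \cite{GC} developed controllability theory for graphon systems, where the network operator is compact. M\"unch, Seifert, Stollmann and Tautenhahn \cite{MSST} obtained a cost-uniform approximate form of controllability for the heat equation on infinite graphs from relatively dense vertex sets. For wave and Schr\"odinger equations, the link between control and the concentration of waves is well established \cite{BLR,BZ}, and we follow that approach.

For averaging operators, the closest results are the quantum ergodicity theorems of Anantharaman and Le Masson \cite{ALM} on regular graphs and of Brooks, Le Masson and Lindenstrauss \cite{BLL} for free groups of rotations of the sphere. These concern most members of an eigenbasis, whereas exact controllability depends on every approximate eigenfunction. Using measure rigidity to restrict all quantum limits is the strategy of Lindenstrauss \cite{Lin}. The rigidity used here is that of random walks on the torus, due to Bourgain, Furman, Lindenstrauss and Mozes \cite{BFLM} and to Benoist and Quint \cite{BQ}. We use the affine version of He, Lakrec and Lindenstrauss \cite{HLL}.

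The main contribution of this paper is to determine all quantum limits of $\G$ (Theorem~\ref{thm:ql}), with no condition on the rate at which the eigenvalue equation is approached. To our knowledge, this question has not been considered before. Two further results are established. First, a function whose iterates under $\G$ all vanish on a nonempty open set is zero (Theorem~\ref{thm:uc}). Second, for continuous actuator profiles and under Assumption~\ref{as:game}, approximate controllability, exact controllability and stabilizability of the limit game are characterized (Theorem~\ref{thm:control}). The only obstructions are finite orbits. As a consequence, the least number of actuator discs of radius $\varepsilon$ needed for exact control has order $\varepsilon^{-1/2}$. It drops to one after a suitable, arbitrarily small shift of one of the maps.

Section~\ref{sec:graphexon} describes the graphexon and its invariant measures. Section~\ref{sec:shift} expresses $\G$ through a unilateral shift and derives a propagation identity. Section~\ref{sec:ql} classifies the quantum limits and proves unique continuation. Section~\ref{sec:mfg} solves the control problem, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

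\section{The Margulis Graphexon and Its Invariant Measures}\label{sec:graphexon}

\subsection{The Graphexon Operator}

Let $X\triangleq\R^2/\Z^2$ carry the Lebesgue probability measure $\nu$. Write $L^2$ for the complex space $L^2(X,\nu)$, $L^2_0$ for its mean-zero subspace, and $\mu(\varphi)$ for $\int\varphi\,d\mu$. Set $\rho\triangleq\sqrt3/2$ and
\[
T_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad T_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}.
\]
By Sanov's theorem \cite{Sanov}, $T_1$ and $T_2$ freely generate the group of matrices in $\mathrm{SL}(2,\Z)$ whose diagonal entries are $1$ modulo $4$ and whose other entries are even.

\begin{definition}[Margulis Graphexon Operator]
Fix $\tau=(\tau_1,\tau_2)\in X\times X$. Let $\sigma_i(x)\triangleq T_ix+\tau_i$, let $\Sigma\triangleq\{\sigma_1^{\pm1},\sigma_2^{\pm1}\}$, and define
\[
\G f\triangleq\frac14\sum_{\sigma\in\Sigma}f\circ\sigma .
\]
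The free group generated by $\sigma_1,\sigma_2$ is denoted by $\Gamma$, and its subgroup of words of even length by $\Gamma^+$.
\end{definition}

The operator of \cite[Section IV]{ZC} is the case $\tau=0$. Unless stated otherwise, $\tau$ is arbitrary.

\subsection{Stationary Measures and Finite Orbits}

\begin{lemma}[{\cite[Theorem 1.2]{HLL}}]\label{lem:hll}
Let $\pi$ be a finitely supported probability measure on $\mathrm{SL}(2,\Z)\ltimes X$ whose support generates a group $\Lambda$. Suppose that the linear parts of $\Lambda$ preserve no nonempty finite set of lines in $\R^2$ and include a hyperbolic matrix. Then $\pi^{*n}*\delta_x\to\nu$ weakly whenever the orbit $\Lambda x$ is infinite.
\end{lemma}

A finite positive measure $\mu$ is \emph{stationary} if $\mu(\G\varphi)=\mu(\varphi)$ for all $\varphi\in C(X)$.

\begin{corollary}\label{cor:stiff}
Every stationary measure is a nonnegative countable combination of $\nu$ and of uniform measures on finite $\Gamma$-orbits. In particular, it is $\Gamma$-invariant. For $\Lambda\in\{\Gamma,\Gamma^+\}$, a proper closed subset of $X$ carries a $\Lambda$-invariant probability measure if and only if it contains a finite $\Lambda$-orbit.
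\end{corollary}

\begin{proof}
The linear parts of both groups include $T_1^2$, $T_2^2$ and the hyperbolic matrix $T_1T_2$. Each $T_i^2$ has only one periodic line, and these two lines differ. Thus Lemma~\ref{lem:hll} applies to the uniform measure on $\Sigma$, and to its convolution square, whose support generates $\Gamma^+$.

Points with finite orbit are periodic for $\sigma_1\sigma_2$, so they form a countable invariant set. Consider a measure preserved by either random walk. Its restriction to the complement of this set is a multiple of $\nu$, by Lemma~\ref{lem:hll} and dominated convergence. Its restriction to a finite orbit is preserved by an irreducible symmetric Markov chain, and is therefore uniform. Since $\nu$ has full support, all assertions follow.
\end{proof}

\begin{lemma}\label{lem:orbits}
If the second coordinate of $\tau_1$ is irrational, neither group has a finite orbit. If $\tau=0$, every finite $\Gamma^+$-orbit contains exactly one point $\bp/n$ with $n\ge1$ and $\bp$ in the following list:
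\begin{enumerate}
\item $(1,0)$, if $n$ is odd;
\item $(1,0)$, $(0,1)$, $(1,1)$, if $n\equiv2\pmod4$;
\item $\pm(1,0)$, $\pm(0,1)$, $(1,1)$, $(1,-1)$, if $4\mid n$.
\end{enumerate}
For $\tau=0$, deleting $(1,-1)$ gives the corresponding list for $\Gamma$.
\end{lemma}

\begin{proof}
In the first case, $\sigma_1$ rotates the second coordinate by an irrational amount.

Let $\tau=0$. The points with finite orbit are the rational points, and those of order $n$ correspond to primitive vectors modulo $n$. Modulo $4$, the matrices $T_1,T_2$ generate $(\Z/2\Z)^2$, so a word congruent to the identity has even length. By Sanov's theorem, $\Gamma^+$ therefore contains the principal congruence subgroup of level $4$. Put $d=\gcd(n,4)$. That subgroup maps onto the kernel of $\mathrm{SL}(2,\Z/n\Z)\to\mathrm{SL}(2,\Z/d\Z)$, which is transitive on the primitive vectors with a given residue modulo $d$.

It remains to find the orbits on primitive residues modulo $d$. For $d\le2$ the action is trivial. For $d=4$, the group $\Gamma^+$ acts through the involution $T_1T_2$, which arranges the twelve primitive residues in six pairs with the listed representatives. The matrix $T_1$ exchanges the pairs of $(1,1)$ and $(1,-1)$ and preserves the other four.
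\end{proof}

\section{Shift Structure of the Graphexon Operator}\label{sec:shift}

\subsection{Frequency Cones}

Let $\mathcal S\triangleq\{T_1^{\pm1},T_2^{\pm1}\}$. For $\xi\in\Z^2$, put $e_\xi(x)\triangleq e^{2\pi i\xi\cdot x}$. The slope of $\xi\ne0$ is $\theta(\xi)\triangleq\xi_1/\xi_2$, a point of the circle $\R\cup\{\infty\}$. Partition this circle into the half-open arcs
\begin{align*}
I_{T_1}&=[1,\infty),& I_{T_1^{-1}}&=\{\infty\}\cup(-\infty,-1),\\
I_{T_2}&=[0,1),& I_{T_2^{-1}}&=[-1,0).
\end{align*}
Since $T_1$ and $T_2$ act by $\theta\mapsto\theta+2$ and $\theta\mapsto\theta/(2\theta+1)$,
\begin{equation}\label{eq:pingpong}
s\big(I_{s^{-1}}^{\,c}\big)=I_s,\qquad s\in\mathcal S.
\end{equation}
This is the classical ping-pong partition. For a reduced word $w=s_1\cdots s_n$, let $I_w\triangleq s_1\cdots s_{n-1}I_{s_n}$. By \eqref{eq:pingpong}, $I_w$ is the disjoint union of its three \emph{children} $I_{ws}$, $s\neq s_n^{-1}$.

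For $W\subset\Z^2$, let $P_W$ be the projection of $L^2_0$ onto the frequencies in $W$. Let $P_s$ be the projection onto the frequencies with slope in $I_s$. Let $U_sf\triangleq f\circ\sigma$, where $\sigma\in\Sigma$ has linear part $s^\top$. Then $U_s^*=U_{s^{-1}}$, $4\G=\sum_sU_s$, and $U_se_\xi$ is a unimodular multiple of $e_{s\xi}$. Hence
\begin{equation}\label{eq:ck}
P_sU_s=U_s(\mathbf I-P_{s^{-1}})\quad\text{on }L^2_0 .
\end{equation}
Relations of this form are familiar from boundary actions of free groups \cite{Spi}. Define
\[
V\triangleq\frac1{\sqrt3}\sum_{s\in\mathcal S}P_sU_s .
\]

\begin{lemma}\label{lem:shift}
On $L^2_0$, the operator $V$ is an isometry, $V^{*n}\to0$ strongly, and $\G=\frac\rho2(V+V^*)$. For each $s\in\mathcal S$,
\begin{equation}\label{eq:key}
U_sV=\sqrt3\,P_sV^2+\frac1{\sqrt3}(\mathbf I-P_s).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ck}, $3V^*V=\sum_s(\mathbf I-P_{s^{-1}})=3\mathbf I$. Also $\sqrt3V^*=\sum_sU_sP_{s^{-1}}$, so $V^*$ maps each $e_\xi$ to a multiple of a single basis vector, with coefficient of modulus $3^{-1/2}$. Thus $V^{*n}\to0$ strongly.

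Summing $U_s=P_sU_s+U_sP_{s^{-1}}$ over $s$ gives $4\G=\sqrt3(V+V^*)$. Multiplying the same identity by $V$ on the right gives \eqref{eq:key}, because $P_sU_s=\sqrt3P_sV$ and
\[
\sqrt3\,U_sP_{s^{-1}}V=U_sP_{s^{-1}}U_{s^{-1}}=\mathbf I-P_s .\qedhere
\]
\end{proof}

\begin{remark}
By the Wold decomposition, $L^2_0=\bigoplus_{i\ge0}V^i\ker V^*$. Hence $\G$ has spectrum $[-\rho,\rho]\cup\{1\}$ for every $\tau$, in agreement with \cite[Theorem 2]{ZC}.
\end{remark}

\subsection{A Propagation Identity}

If $\theta(\xi)\in I_s$, let $D_n(\xi)$ consist of the points $w\xi$, where $w$ has length $n$ and $ws$ is reduced. These $3^n$ points have slopes in the disjoint arcs $I_{ws}$. The Fourier coefficients of $V^ne_\xi$ have modulus $3^{-n/2}$ on $D_n(\xi)$ and vanish elsewhere. For fixed $n$, the sets $D_n(\xi)$ are pairwise disjoint, by the description of $V^*$ above. Therefore
\begin{equation}\label{eq:count}
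\|P_WV^n\|^2=\sup_{\xi\ne0}3^{-n}|D_n(\xi)\cap W|.
\end{equation}

For $R\ge0$, let $W_R$ be the set of nonzero lattice points within Euclidean distance $R$ of the four lines through the origin of slopes $0,\pm1,\infty$. For $\varphi\in C(X)$, let $M_\varphi$ be multiplication by $\varphi$ followed by projection onto $L^2_0$.

\begin{lemma}\label{lem:comm}
For all $R$, $s$ and $\varphi$, both $\|P_{W_R}V^n\|$ and $\|[P_s,M_\varphi]V^n\|$ tend to zero as $n\to\infty$.
\end{lemma}

\begin{proof}
Fix $l\ge1$. At most eight arcs $I_w$ with $w$ of length $l$ have one of the four slopes as an endpoint. They form a neighborhood of these slopes, so they contain the slopes of all but a finite number $C_{l,R}$ of the points of $W_R$. At most $3^{n-l}$ reduced words of length $n\ge l$ have a given prefix of length $l$. By \eqref{eq:count},
\[
\|P_{W_R}V^n\|^2\le8\cdot3^{-l}+C_{l,R}3^{-n}.
\]
Let $n\to\infty$ and then $l\to\infty$.

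If $\xi\notin W_R$ with $R=\|\ell\|_2$, then $\xi$ and $\xi+\ell$ have slopes in the same one of the four arcs. Hence $[P_s,M_{e_\ell}]=[P_s,M_{e_\ell}]P_{W_R}$. This proves the second claim for trigonometric polynomials, and uniform approximation gives it for all $\varphi$.
\end{proof}

The next statement plays the role of Egorov's theorem.

\begin{proposition}\label{prop:egorov}
Let $Q_n(\varphi)\triangleq V^{*n}M_\varphi V^n$. For every $\varphi\in C(X)$,
\[
\lim_{n\to\infty}\|4Q_{n+1}(\G\varphi)-3Q_{n+2}(\varphi)-Q_n(\varphi)\|=0 .
\]
\end{proposition}

\begin{proof}
Since $\sum_sU_s^*M_\varphi U_s=4M_{\G\varphi}$,
\[
4Q_{n+1}(\G\varphi)=\sum_s(U_sV^{n+1})^*M_\varphi(U_sV^{n+1}).
\]
By \eqref{eq:key}, $U_sV^{n+1}=\sqrt3P_sV^{n+2}+3^{-1/2}(\mathbf I-P_s)V^n$. Lemma~\ref{lem:comm} lets us move the projections in the right factor through $M_\varphi$, with an error tending to zero in norm. The cross terms then vanish, and what remains is
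\[
\sum_s\Big(3V^{*(n+2)}P_sM_\varphi V^{n+2}+\tfrac13V^{*n}(\mathbf I-P_s)M_\varphi V^n\Big).
\]
Now use $\sum_sP_s=\mathbf I$ and $\sum_s(\mathbf I-P_s)=3\mathbf I$.
\end{proof}

\section{Quantum Limits and Unique Continuation}\label{sec:ql}

\subsection{Classification of Quantum Limits}

\begin{definition}
A \emph{quasimode} at $\lambda$ is a sequence of unit vectors $f_j\in L^2$ with $\|(\G-\lambda)f_j\|\to0$. A \emph{quantum limit} at $\lambda$ is a weak limit point of the measures $|f_j|^2\nu$ for some such sequence.
\end{definition}

The eigenvalue $1$ is simple and isolated, so its only quantum limit is $\nu$.

\begin{theorem}\label{thm:ql}
For $0<|\lambda|\le\rho$, the quantum limits at $\lambda$ are exactly the $\Gamma$-invariant probability measures on $X$. The quantum limits at $0$ are exactly the $\Gamma^+$-invariant probability measures. In particular, if $\Gamma$ has no finite orbit, then $|f_j|^2\nu\to\nu$ weakly for every quasimode.
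\end{theorem}

\begin{proof}
Let $(f_j)$ be a quasimode at $\lambda\in[-\rho,\rho]$ with $|f_j|^2\nu\to\mu$. The means of the $f_j$ tend to zero, so we may assume $f_j\in L^2_0$. Choose $\zeta$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=\lambda/\rho$. Then
\[
r_j\triangleq(V+V^*-\zeta-\bar\zeta)f_j\to0 .
\]

Step 1. We split $f_j=f_j^++f_j^-$ into bounded sequences satisfying
\begin{equation}\label{eq:split}
(V-\zeta)f_j^+\to0,\qquad(V-\bar\zeta)f_j^-\to0 .
\end{equation}
If $\zeta=\pm1$, then $\|(V-\zeta)f_j\|^2=-\zeta\langle r_j,f_j\rangle\to0$, and we take $f_j^-=0$. Otherwise, since $V-V^*$ is skew-adjoint,
\begin{align*}
\operatorname{Re}\langle r_j,(V-V^*)f_j\rangle&=\|Vf_j\|^2-\|V^*f_j\|^2\\
&=\|(\mathbf I-VV^*)f_j\|^2 .
\end{align*}
The last expression therefore tends to zero, and so does
\[
(V-\zeta)(V-\bar\zeta)f_j=Vr_j+(\mathbf I-VV^*)f_j .
\]
Thus \eqref{eq:split} holds with
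\[
f_j^+=\frac{(V-\bar\zeta)f_j}{\zeta-\bar\zeta},\qquad f_j^-=-\frac{(V-\zeta)f_j}{\zeta-\bar\zeta}.
\]

Step 2. Along a subsequence, $|f_j^\pm|^2\nu\to\mu_\pm$ and $f_j^+\overline{f_j^-}\,\nu\to\kappa$ weakly. Then $\mu=\mu_++\mu_-+2\operatorname{Re}\kappa$. For fixed $n$, \eqref{eq:split} gives
\begin{align*}
\langle Q_n(\varphi)f_j^\pm,f_j^\pm\rangle&\to\mu_\pm(\varphi),\\
\langle Q_n(\varphi)f_j^+,f_j^-\rangle&\to\zeta^{2n}\kappa(\varphi).
\end{align*}
Apply Proposition~\ref{prop:egorov}, letting first $j\to\infty$ and then $n\to\infty$. We obtain
\begin{equation}\label{eq:stat}
\mu_\pm(\G\varphi)=\mu_\pm(\varphi),\qquad4\kappa(\G\varphi)=(3\zeta^2+\bar\zeta^2)\kappa(\varphi).
\end{equation}
By Corollary~\ref{cor:stiff}, $\mu_0\triangleq\mu_++\mu_-$ is $\Gamma$-invariant. If $|\lambda|=\rho$, then $\kappa=0$ and $\mu=\mu_0$.

Step 3. Let $|\lambda|<\rho$. Since $|\kappa|\le\mu_0/2$, we have $\kappa=F\mu_0$ with $F$ bounded. The invariance of $\mu_0$ makes $\G$ a self-adjoint operator on $L^2(X,\mu_0)$, and \eqref{eq:stat} becomes
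\[
4\G F=(3\zeta^2+\bar\zeta^2)F .
\]
If $\lambda\ne0$, the factor on the right is not real. Hence $F=0$ and $\mu=\mu_0$. If $\lambda=0$, then $\G F=-F$, and in $L^2(X,\mu_0)$
\[
\sum_{\sigma\in\Sigma}\|F+F\circ\sigma\|^2=8\langle F+\G F,F\rangle=0 .
\]
Every generator thus changes the sign of $F$, so $\mu=(1+2\operatorname{Re}F)\mu_0$ is $\Gamma^+$-invariant.

Step 4. Conversely, let $\mu$ be a probability measure with the stated invariance, and fix $\varepsilon>0$. The operator $[A\chi](g)=\frac14\sum_\sigma\chi(\sigma g)$ on $\ell^2(\Gamma)$ has spectrum $[-\rho,\rho]$ \cite{Kesten}. Choose a finitely supported unit vector $\chi$ with $\|(A-\lambda)\chi\|\le\varepsilon$.

If $\lambda=0$, we can take $\chi$ supported on $\Gamma^+$. Indeed, $A$ maps the even and odd parts of $\chi$ to orthogonal vectors, so one of the two normalized parts satisfies the same bound. Right translation by a generator commutes with $A$ and changes parity. In all cases, then, $\sum_g|\chi(g)|^2g_*\mu=\mu$.

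Almost every point has trivial stabilizer, and orbits are countable. So $\mu$ can be weakly approximated by measures $\mu'=n^{-1}\sum_{i=1}^n\delta_{x_i}$, where the $x_i$ have trivial stabilizers and distinct orbits. Let $B_i$ be discs of a common radius about the $x_i$. For a small radius, the sets $gB_i$ are pairwise disjoint as $g$ ranges over the support of $\chi$ and its neighbors. Put
\[
f=\big(n\,\nu(B_1)\big)^{-1/2}\sum_{i=1}^n\sum_g\chi(g)\,\mathbb I_{gB_i}.
\]
The function $\G f$ is given by the same formula with $A\chi$ in place of $\chi$. Thus $\|f\|=1$ and $\|(\G-\lambda)f\|\le\varepsilon$. As the radius shrinks, $|f|^2\nu\to\sum_g|\chi(g)|^2g_*\mu'$, and this measure tends to $\mu$ as $\mu'\to\mu$. A diagonal choice with $\varepsilon\to0$ shows that $\mu$ is a quantum limit.

Finally, if $\Gamma$ has no finite orbit, neither has $\Gamma^+$. The proof of Corollary~\ref{cor:stiff} then shows that $\nu$ is the only invariant probability measure of either group.
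\end{proof}

\subsection{Equidistribution of Waves}

Theorem~\ref{thm:ql} allows quasimodes to concentrate on finite orbits. We next show that the waves $V^nf$ issued from a fixed $f$ cannot do so on average. The reason is that their frequencies are locally sparse. The comparison of digit statistics used below is in the spirit of Salem's treatment of singular functions \cite{Salem}. In this subsection, $|\xi|$ is the maximum norm.

\begin{lemma}\label{lem:sparse}
Let $\xi_0\ne0$ lie outside $W_0$, and let $\varepsilon>0$. There are an integer $K$ and a set $Z\subset\Z^2$ such that every axis-parallel square of side $2K$ centered in $Z$ contains at most $\varepsilon K^2$ points of $Z$, and
\[
\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}3^{-n}|D_n(\xi_0)\setminus Z|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Measure arcs of slopes by length along the boundary of $[-1,1]^2$, taken modulo sign, so that $|I_s|=1$. The letter $C$ denotes constants depending only on $\xi_0$.

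Step 1. The closure of each $I_w$ is the set of slopes of a cone spanned by a basis $\bp,\bq$ of $\Z^2$. The basis can be ordered so that the children are spanned by
\[
(\bp,\bp+\bq),\quad(\bp+\bq,\bp+2\bq),\quad(\bp+2\bq,\bq).
\]
For $w=T_1$, take $\bp=(1,1)$ and $\bq=(1,0)$. The other letters follow by reflection in the axes and diagonals, and longer words follow by applying a matrix. We call the second child the \emph{middle} one.

The cone lies in a closed octant, where the norm is additive, and $|I_w|=1/(|\bp||\bq|)$. Define the height $H(w)\triangleq\max\{|\bp|,|\bq|\}$. Three facts follow.
\begin{enumerate}
\item[(a)] We have $|I_w|\ge H(w)^{-2}$, and passing to a child multiplies the height by a factor in $(1,3]$.
\item[(b)] The middle child has at most $1/5$ of the length of its parent, since $(x+y)(x+2y)\ge5xy$.
\item[(c)] For a middle child $I_w$, the two spanning vectors have norms within a factor $2$. Hence $|I_w|\le2H(w)^{-2}$, and the next step multiplies the height by at least $3/2$.
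\end{enumerate}
Let $\theta(\xi_0)\in I_{s_0}$. Up to sign, $\xi_0$ is a combination of the spanning vectors of $I_{s_0}$ with positive integer coefficients of sum $|\xi_0|$. For reduced $ws_0$, therefore,
\begin{equation}\label{eq:height}
H(ws_0)\le|w\xi_0|\le|\xi_0|H(ws_0).
\end{equation}

Step 2. Let $w_1,w_2,\dots$ be the prefixes of a uniformly random infinite reduced word. Its steps are middle steps independently with probability $1/3$. Fix positive integers $h$ and $L$ with $2^L\ge3^{2h+1}$, and put $\delta=2e^{-h/200}$. For $j>L$, let $n_j$ be the first $n$ with $H(w_n)\ge2^{j-L}$. By (a),
\begin{equation}\label{eq:stop}
H(w_{n_j+h})\le3^{-h}2^j,\qquad H(w_{n_j+2h})\le2^j .
\end{equation}
Let $\mathcal E_j$ be the event that the $h$ steps after $n_j$ include a middle step, and that the following $h$ steps include at least $h/4$ middle steps. By Hoeffding's inequality,
\[
\mathbb P(\mathcal E_j^c)\le(2/3)^h+e^{-h/72}\le\delta .
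\]

As the outcome ranges over $\mathcal E_j$, call the arcs $I_{w_{n_j+h}}$ \emph{blocks}, and let $Y_j$ be the union of the arcs $I_{w_{n_j+2h}}$. Distinct blocks are disjoint, since $n_j+h$ is a stopping time. By (a), (c) and \eqref{eq:stop}, each block $B$ satisfies
\begin{equation}\label{eq:block}
9^h4^{-j}\le|B|\le2\cdot4^{L-j}.
\end{equation}
Choose a point of $B$ according to length. By (b), the number of middle steps among its next $h$ steps is stochastically dominated by a binomial variable with parameters $h$ and $1/5$. Hoeffding's inequality gives $|Y_j\cap B|\le\delta|B|$. The set $Y_j\cap B$ consists of at most $3^h$ arcs, so it is covered by at most
\begin{equation}\label{eq:cover}
\delta4^j|B|+3^h\le2\delta4^j|B|
\end{equation}
arcs of length $4^{-j}$.

Step 3. Set $K=4^L$ and $Z=\bigcup_{j>L}Z_j$, where
\[
Z_j=\{\xi\in\Z^2:4^j\le|\xi|\le|\xi_0|4^{j+1},\ \theta(\xi)\in Y_j\}.
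\]
Consider a square of side $2K$ centered in $Z$. Its center has norm at least $4K$, so the norm varies on it by a factor of at most $2$. It therefore meets at most $C$ of the sets $Z_j$.

If the square meets $Z_j$, its slopes lie in an arc of length at most $CK4^{-j}$. By \eqref{eq:block}, the blocks meeting that arc have total length at most $CK4^{-j}$. By \eqref{eq:cover}, the slopes of the points of $Z_j$ in the square are covered by at most $C\delta K$ arcs of length $4^{-j}$. The points of the square with slope in one such arc lie in a strip of width $C$, and at most $CK$ of them are lattice points. Thus the square contains at most $C\delta K^2$ points of $Z$.

Step 4. Say that $w$ has level $j$ if $4^j\le H(w)<4^{j+1}$, and let $N_j$ count the prefixes of level $j$. Since $(3/2)^4>4$, fact (c) shows that the word leaves a level at the latest one step after the fourth middle step following its entry. Hence $\mathbb EN_j^2\le C$.

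Call a word $w$ of level $j$ \emph{bad} if $j\le L$ or $I_w\not\subset Y_j$. By \eqref{eq:stop}, a prefix of level $j>L$ extends $w_{n_j+2h}$, so it is not bad on $\mathcal E_j$. The first $N$ prefixes have level at most $N$. By the Cauchy-Schwarz inequality,
\begin{align*}
\sum_{n=1}^N\mathbb P(w_n\text{ is bad})&\le C(L+1)+\sum_{L<j\le N}\mathbb E\big[N_j\mathbb I_{\mathcal E_j^c}\big]\\
&\le C(L+1)+CN\sqrt\delta .
\end{align*}
If $ws_0$ is not bad, then $w\xi_0\in Z$ by \eqref{eq:height}. Each reduced word of length $n+1$ has probability $3^{-n}/4$, so
\[
3^{-n}|D_n(\xi_0)\setminus Z|\le4\,\mathbb P(w_{n+1}\text{ is bad}).
\]
The upper limit in the statement is therefore at most $C\sqrt\delta$. Taking $h$ large completes the proof.
\end{proof}

\begin{theorem}\label{thm:uc}
For every $f\in L^2_0$,
\begin{equation}\label{eq:equi}
\frac1N\sum_{n=0}^{N-1}|V^nf|^2\nu\longrightarrow\|f\|^2\nu\quad\text{weakly}.
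\end{equation}
Moreover, let $\Omega\subset X$ be open and nonempty. If $f\in L^2$ and $\G^nf=0$ almost everywhere on $\Omega$ for all $n\ge0$, then $f=0$.
\end{theorem}

\begin{proof}
Step 1. By Proposition~\ref{prop:egorov}, every limit point of the measures in \eqref{eq:equi} is stationary. By Corollary~\ref{cor:stiff}, it suffices to exclude an atom at a given point $x_0$. Define
\[
\mathfrak a(f)\triangleq\inf_F\limsup_{N\to\infty}\Big(\frac1N\sum_{n<N}\int F|V^nf|^2d\nu\Big)^{1/2},
\]
where $F$ ranges over continuous functions with $0\le F\le1$ and $F(x_0)=1$. This class is closed under minima, so $\mathfrak a$ is a seminorm. It satisfies $\mathfrak a(Vf)=\mathfrak a(f)\le\|f\|$, and the mass of any limit point at $x_0$ is at most $\mathfrak a(f)^2$.

Given $\xi_0$, $\varepsilon$, $K$ and $Z$ as in Lemma~\ref{lem:sparse}, take
\[
F(x)=\Big|K^{-2}\sum_{\ell\in\{0,\dots,K-1\}^2}e_\ell(x-x_0)\Big|^2 .
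\]
Its Fourier coefficients have modulus at most $K^{-2}$ and vanish for $|\ell|\ge K$. Schur's test gives $\int F|P_Zu|^2d\nu\le\varepsilon\|u\|^2$ for all $u\in L^2_0$. Splitting $V^ne_{\xi_0}$ into its frequencies inside and outside $Z$ yields $\mathfrak a(e_{\xi_0})\le2\sqrt\varepsilon$.

Thus $\mathfrak a$ vanishes on every $e_{\xi_0}$ with $0\neq\xi_0\notin W_0$, and hence on their closed span. For any $f\in L^2_0$, Lemma~\ref{lem:comm} now gives
\[
\mathfrak a(f)=\mathfrak a(V^nf)\le\|P_{W_0}V^nf\|\to0 .
\]
This proves \eqref{eq:equi}.

Step 2. As in \cite{BLL}, we propagate with the Chebyshev polynomials defined by $\mathsf C_n(\cos t)=2\cos nt$. Let $f=\sum_{i=0}^lV^if_i$ with $f_i\in\ker V^*$. On the span of the vectors $V^nf_i$, $n\ge0$, the operator $V+V^*$ is the adjacency operator of the half-line. Odd reflection about the site $-1$ gives
\[
\mathsf C_n(\G/\rho)V^if_i=(V^{n+i}-V^{n-i-2})f_i,\qquad n\ge i+2 .
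\]
For $n\ge l+2$, it follows that $\mathsf C_n(\G/\rho)f=V^{n-l-2}u$, where
\[
u=\sum_{i=0}^l(V^{l+2+i}-V^{l-i})f_i,\qquad\|u\|^2=2\|f\|^2 .
\]
By \eqref{eq:equi},
\begin{equation}\label{eq:cheb}
\frac1N\sum_{n<N}|\mathsf C_n(\G/\rho)f|^2\nu\longrightarrow2\|f\|^2\nu .
\end{equation}
Such $f$ are dense in $L^2_0$, where $\|\mathsf C_n(\G/\rho)\|\le2$. Hence \eqref{eq:cheb} holds on all of $L^2_0$.

Suppose now that every $\G^nf$ vanishes on $\Omega$. Since $\G^nf$ converges to the mean of $f$, this mean is zero. Testing \eqref{eq:cheb} against a nonzero continuous function $\varphi\ge0$ supported in $\Omega$ gives $f=0$.
\end{proof}

\section{Localized Control of Graphexon Mean Field Games}\label{sec:mfg}

\subsection{The Game with a Localized Incentive}

We take the model of \cite[Section V]{ZC} and add one term to the cost. The agent with label $\alpha\in X$ has mean state $m_t(\alpha)=\mathbb Ex_t^\alpha$ and dynamics
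\[
dx_t^\alpha=\big(ax_t^\alpha+bu_t^\alpha+c[\G m_t](\alpha)\big)dt+\sigma_0\,dW_t^\alpha .
\]
Fix a horizon $T>0$ and a real continuous \emph{actuator profile} $\beta$ on $X$. A regulator announces a real input $v\in L^2([0,T];L^2)$, extended by zero after $T$. The agent minimizes
\begin{multline*}
\frac12\mathbb E\int_0^\infty e^{-\gamma t}\Big[q\big(x_t^\alpha-\eta[\G m_t](\alpha)\big)^2+r(u_t^\alpha)^2\\
+2\beta(\alpha)v_t(\alpha)x_t^\alpha\Big]dt,
\end{multline*}
where $\gamma,q,r,\sigma_0>0$ and $b\ne0$. The last term is a price on the state. It is absent for agents in $Z_\beta\triangleq\{\alpha:\beta(\alpha)=0\}$.

Let $k=b^2/r$, and let $\Pi>0$ solve $(2a-\gamma)\Pi-k\Pi^2+q=0$. Put $a_c=a-k\Pi$ and $\psi=c\Pi-q\eta$. A quadratic value function gives the feedback $u_t^\alpha=-r^{-1}b(\Pi x_t^\alpha+S_t(\alpha))$ and the equilibrium equations
\begin{equation}\label{eq:fb}
\begin{aligned}
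\dot m_t&=(a_c+c\G)m_t-kS_t,\\
-\dot S_t&=(a_c-\gamma)S_t+\psi\G m_t+\beta v_t .
\end{aligned}
\end{equation}
Define $\Delta(\lambda)\triangleq(2a_c-\gamma+c\lambda)^2+4k\psi\lambda$. The following conditions are those used in the stability analysis of \cite{ZC}.

\begin{assumption}\label{as:game}
We have $c\ne0$, $a_c<0$, and $\Delta\ge0$ on $[-\rho,\rho]\cup\{1\}$.
\end{assumption}

On the spectrum of $\G$, set
\[
z_\pm(\lambda)\triangleq\frac{\gamma+c\lambda\pm\sqrt{\Delta(\lambda)}}2,\qquad p\triangleq\frac{z_++a_c-\gamma}k .
\]
The function $p$ solves $-kp^2+(2a_c-\gamma+c\lambda)p+\psi\lambda=0$. For $v=0$, the equilibrium selected in \cite{ZC} is $S_t=p(\G)m_t$. Its closed-loop generator is $z_-(\G)$, and $z_-(0)=a_c<0$. We keep this selection once the incentive has ended.

\begin{definition}\label{def:control}
For a real $m_0\in L^2$, the \emph{induced equilibrium} is the solution of \eqref{eq:fb} with initial mean $m_0$ and $S_t=p(\G)m_t$ for $t\ge T$. The game is \emph{exactly controllable} if, for every $m_0$, the states $m_T$ obtained by varying $v$ fill the real space $L^2$. It is \emph{approximately controllable} if they are dense. It is \emph{stabilizable} if, for every $m_0$, some $v$ gives $\|m_t\|\to0$ as $t\to\infty$.
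\end{definition}

\begin{remark}
In a strongly unstable regime the selected solution may grow too fast for the discounted costs to be finite. Definition~\ref{def:control} refers to the solution of \eqref{eq:fb} in every case. The stabilized solutions constructed below decay exponentially and have finite costs for almost every label.
\end{remark}

\subsection{Reduction to Quasimodes}

Define
\[
\Phi_t(\lambda)\triangleq\int_0^te^{-t'z_-(\lambda)-(t-t')z_+(\lambda)}dt',
\]
and let $\mathcal Lv\triangleq\int_0^T\Phi_t(\G)\beta v_t\,dt$. The adjoint is $[\mathcal L^*f]_t=\beta\Phi_t(\G)f$. These operators and the spectral projections $E(J)$ of $\G$ commute with complex conjugation. Surjectivity and density may therefore be checked in the complex spaces.

\begin{lemma}\label{lem:io}
Under Assumption~\ref{as:game}, the induced equilibrium exists, is unique, and satisfies
\begin{equation}\label{eq:io}
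m_t=e^{tz_-(\G)}(m_0-k\mathcal Lv),\qquad t\ge T .
\end{equation}
If $(f_j)$ is bounded in $L^2$ and $\mathcal L^*f_j\to0$, then $\beta h(\G)f_j\to0$ for every continuous function $h$.
\end{lemma}

\begin{proof}
With $y=S-p(\G)m$, the Riccati equation turns \eqref{eq:fb} into
\[
\dot y_t=z_+(\G)y_t-\beta v_t,\qquad\dot m_t=z_-(\G)m_t-ky_t,
\]
where $y_t=0$ for $t\ge T$. Solving the first equation backward and the second forward gives existence, uniqueness and \eqref{eq:io}.

Expand $\Phi_t=\sum_{n\ge0}\phi_nt^{n+1}/(n+1)!$. Then $\phi_0=1$ and, with $\phi_{-1}=0$,
\[
\phi_{n+1}=-(\gamma+c\lambda)\phi_n-z_+z_-\phi_{n-1}.
\]
The product $z_+z_-=\frac14((\gamma+c\lambda)^2-\Delta)$ is affine in $\lambda$. Since $c\ne0$, $\phi_n$ is a polynomial of degree exactly $n$.

For any unit vectors $u_j$, the functions $t\mapsto\langle\beta\Phi_t(\G)f_j,u_j\rangle$ are entire and locally uniformly bounded. They tend to zero in $L^2(0,T)$. By Montel's theorem, they tend to zero locally uniformly, together with all derivatives. As the $u_j$ are arbitrary, $\beta\phi_n(\G)f_j\to0$ in norm for each $n$. The $\phi_n$ span the polynomials, and uniform approximation completes the proof.
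\end{proof}

Call $\lambda$ \emph{hidden} if some quasimode at $\lambda$ satisfies $\|\beta f_j\|\to0$. Since $\beta$ is continuous, this means that some quantum limit at $\lambda$ is carried by $Z_\beta$. The next lemma is the form of the Hautus test that we need.

\begin{lemma}\label{lem:hautus}
Under Assumption~\ref{as:game}, let $J$ be a closed subset of the spectrum of $\G$. If no point of $J$ is hidden, then $E(J)\mathcal L$ maps onto $E(J)L^2$. If a point in the interior of $J$, relative to the spectrum, is hidden, then it does not.
\end{lemma}

\begin{proof}
Surjectivity fails if and only if there are unit vectors $f_j\in E(J)L^2$ with $\mathcal L^*f_j\to0$. Suppose that such vectors exist, and fix $\varepsilon>0$. Choose real continuous functions $h_1,\dots,h_l$, with supports of diameter at most $\varepsilon$, such that $\sum_ih_i^2=1$ on the spectrum. For some $i$, we have $\|h_i(\G)f_j\|^2\ge1/l$ for infinitely many $j$. The support of this $h_i$ contains a point $\lambda_\varepsilon\in J$. By Lemma~\ref{lem:io}, normalizing $h_i(\G)f_j$ for a suitable $j$ gives a unit vector $u$ with
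\[
\|(\G-\lambda_\varepsilon)u\|\le\varepsilon,\qquad\|\beta u\|\le\varepsilon .
\]
Any limit point of $\lambda_\varepsilon$ as $\varepsilon\to0$ is a hidden point of $J$.

Conversely, let $(f_j)$ be a quasimode at an interior point $\lambda$ of $J$ with $\beta f_j\to0$. Then $(\Phi_t(\G)-\Phi_t(\lambda))f_j\to0$ for every $t$, so $\mathcal L^*f_j\to0$ by dominated convergence. Since $f_j-E(J)f_j\to0$, surjectivity fails.
\end{proof}

\subsection{Controllability and Suppression of the Instability}

\begin{theorem}\label{thm:control}
Let Assumption~\ref{as:game} hold, let $T>0$, and let $\beta$ be continuous and not identically zero.
\begin{enumerate}
\item The game is approximately controllable.
\item It is exactly controllable if and only if $Z_\beta$ contains no finite $\Gamma^+$-orbit.
\item Suppose that $z_-(\lambda_0)>0$ for some $\lambda_0\in[-\rho,\rho]$, as in a Turing-type instability. The game is stabilizable if and only if $Z_\beta$ contains no finite $\Gamma$-orbit. In that case exponential decay can be achieved. Otherwise there is an $m_0$ for which $\|m_t\|$ grows exponentially under every input.
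\end{enumerate}
\end{theorem}

\begin{proof}
Part 1. If $\mathcal L^*f=0$, Lemma~\ref{lem:io} applied to a constant sequence gives $\beta\G^nf=0$ for all $n$. By Theorem~\ref{thm:uc}, $f=0$. Thus $\mathcal L$ has dense range. The claim follows from \eqref{eq:io}, because $e^{Tz_-(\G)}$ is invertible.

Part 2. Since $Z_\beta$ is a proper closed set, Theorem~\ref{thm:ql} and Corollary~\ref{cor:stiff} identify the hidden points. The point $1$ is never hidden. A point with $0<|\lambda|\le\rho$ is hidden if and only if $Z_\beta$ contains a finite $\Gamma$-orbit. The point $0$ is hidden if and only if $Z_\beta$ contains a finite $\Gamma^+$-orbit. Every finite $\Gamma$-orbit contains a finite $\Gamma^+$-orbit, so the claim follows from Lemma~\ref{lem:hautus} with $J$ equal to the whole spectrum.

Part 3. Suppose that $Z_\beta$ contains no finite $\Gamma$-orbit. The set $J=\{z_-\ge a_c/2\}$ omits $0$, so it has no hidden point. By Lemma~\ref{lem:hautus}, there is a $v$ with $E(J)(m_0-k\mathcal Lv)=0$. For $t\geq T$, \eqref{eq:io} then gives
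\[
\|m_t\|\le e^{a_ct/2}\|m_0-k\mathcal Lv\| .
\]

If $Z_\beta$ contains a finite $\Gamma$-orbit, then $\lambda_0$ is a hidden interior point of $J=\{z_-\ge z_-(\lambda_0)/2\}$. Choose a real $m_0\in E(J)L^2$ outside the range of $E(J)\mathcal L$. For every $v$ and $t\ge T$,
\[
\|m_t\|\ge e^{tz_-(\lambda_0)/2}\|E(J)(m_0-k\mathcal Lv)\|,
\]
and the last norm is positive.
\end{proof}

\begin{corollary}\label{cor:discs}
Under Assumption~\ref{as:game}, let $0<\varepsilon\le1/4$. Let $\mathcal N(\varepsilon)$ be the least number of open discs of radius $\varepsilon$ whose union equals $\{\beta\ne0\}$ for some exactly controllable game. If $\tau=0$, then
\[
\big\lfloor(2\varepsilon)^{-1/2}\big\rfloor\le\mathcal N(\varepsilon)\le18\,\varepsilon^{-1/2}.
\]
If the second coordinate of $\tau_1$ is irrational, then $\mathcal N(\varepsilon)=1$, and the disc can be placed anywhere. The same statements hold for stabilizability under the hypothesis of Theorem~\ref{thm:control}, Part 3.
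\end{corollary}

\begin{proof}
Every open set is of the form $\{\beta\neq0\}$ with $\beta$ continuous. Let $\tau=0$. The discs must contain a point of each order $n$, because the points of order $n$ form a finite invariant set. Distinct points of orders $n,n'\le(2\varepsilon)^{-1/2}$ are at distance at least $1/(nn')\ge2\varepsilon$, so they cannot share a disc. This gives the lower bound.

For the upper bound, it suffices to cover the points listed in Lemma~\ref{lem:orbits}. Those with $n\le\varepsilon^{-1/2}$ need at most $6\varepsilon^{-1/2}$ discs. The others lie on six segments of length at most $\sqrt{2\varepsilon}$, each of which needs at most $2\varepsilon^{-1/2}$ discs. In the irrational case there is no finite orbit to meet.
\end{proof}

\begin{remark}
Theorem~\ref{thm:ql} has no analogue for a compact graphon operator. There, every weakly null sequence of unit vectors is a quasimode at $0$, so a zero of $\beta$ at any point makes $0$ hidden.
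\end{remark}

\section{Worked Example}\label{sec:example}

Take $\tau=0$ and the unstable parameters simulated in \cite[Section VI]{ZC}: $a=-1$, $b=r=1$, $q=2$, $\gamma=0.5$, $\eta=0$ and $c=-5$. Then $a_c\approx-1.64$, $\Delta(\lambda)=(5\lambda+2.5)^2+8$ and $z_-(-\rho)\approx0.73$. All parts of Theorem~\ref{thm:control} therefore apply.

If $\beta$ is the distance to the origin, the regulator reaches every label but one. The game is nevertheless not stabilizable, because the origin is a $\Gamma$-orbit.

If $\beta$ is the distance to $\{\pm(\frac14,\frac14)\}$, its zero set is a $\Gamma^+$-orbit and contains no $\Gamma$-orbit. The game is stabilizable but not exactly controllable.

If $\beta$ is positive precisely on the discs constructed in Corollary~\ref{cor:discs}, the regulator reaches a fraction of at most $18\pi\varepsilon^{3/2}$ of the population. It can still drive any initial mean field to zero in any prescribed time.

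\section{Conclusion}\label{sec:conclusion}

The quantum limits of the Margulis graphexon operator on its continuous spectrum are the invariant measures of the underlying group action, with the even subgroup taking over at the center of the spectrum. For the scalar linear-quadratic game under Assumption~\ref{as:game}, this reduces the placement of continuous actuators to an arithmetic condition. Every nonempty open set allows approximate control, while exact control and suppression of a Turing-type instability require the set to meet the relevant finite orbits.

These results concern the limit game. Control costs that are uniform in the size of the finite graphs are not addressed here, since strong operator convergence gives no information on modes at the scale of the grid. It would also be of interest to prove unique continuation from arbitrary sets of positive measure, and to treat generating sets that are not free.

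\begin{thebibliography}{99}
\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol.~2, 2007.
\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, ``Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol.~6, 2006.
\bibitem{CH} P. E. Caines and M. Huang, ``Graphon mean field games and their equations,'' \emph{SIAM J. Control Optim.}, vol.~59, 2021.
\bibitem{ZC} T. Zhang and P. E. Caines, ``Mean field games on large expander graphs,'' arXiv:2604.05294, 2026.
\bibitem{GG} O. Gabber and Z. Galil, ``Explicit constructions of linear-sized superconcentrators,'' \emph{J. Comput. Syst. Sci.}, vol.~22, 1981.
\bibitem{Hautus} M. L. J. Hautus, ``Stabilization controllability and observability of linear autonomous systems,'' \emph{Indag. Math.}, 1970.
\bibitem{GC} S. Gao and P. E. Caines, ``Graphon control of large-scale networks of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
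\bibitem{MSST} F. M\"unch, C. Seifert, P. Stollmann, and M. Tautenhahn, ``On controllability, observability and stabilizability of the heat equation on discrete graphs,'' arXiv:2601.20594, 2026.
\bibitem{BLR} C. Bardos, G. Lebeau, and J. Rauch, ``Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary,'' \emph{SIAM J. Control Optim.}, vol.~30, 1992.
\bibitem{BZ} N. Burq and M. Zworski, ``Geometric control in the presence of a black box,'' \emph{J. Amer. Math. Soc.}, vol.~17, 2004.
\bibitem{ALM} N. Anantharaman and E. Le Masson, ``Quantum ergodicity on large regular graphs,'' \emph{Duke Math. J.}, vol.~164, 2015.
\bibitem{BLL} S. Brooks, E. Le Masson, and E. Lindenstrauss, ``Quantum ergodicity and averaging operators on the sphere,'' \emph{Int. Math. Res. Not.}, 2016; arXiv:1505.03887.
\bibitem{Lin} E. Lindenstrauss, ``Invariant measures and arithmetic quantum unique ergodicity,'' \emph{Ann. of Math.}, vol.~163, 2006.
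\bibitem{BFLM} J. Bourgain, A. Furman, E. Lindenstrauss, and S. Mozes, ``Stationary measures and equidistribution for orbits of nonabelian semigroups on the torus,'' \emph{J. Amer. Math. Soc.}, vol.~24, 2011.
\bibitem{BQ} Y. Benoist and J.-F. Quint, ``Mesures stationnaires et ferm\'es invariants des espaces homog\`enes,'' \emph{Ann. of Math.}, vol.~174, 2011.
\bibitem{HLL} W. He, T. Lakrec, and E. Lindenstrauss, ``Affine random walks on the torus,'' \emph{Int. Math. Res. Not.}, 2022; arXiv:2003.03743.
\bibitem{Sanov} I. N. Sanov, ``A property of a representation of a free group,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~57, 1947.
\bibitem{Spi} J. Spielberg, ``Free-product groups, Cuntz-Krieger algebras, and covariant maps,'' \emph{Internat. J. Math.}, vol.~2, 1991.
\bibitem{Kesten} H. Kesten, ``Symmetric random walks on groups,'' \emph{Trans. Amer. Math. Soc.}, vol.~92, 1959.
\bibitem{Salem} R. Salem, ``On some singular monotonic functions which are strictly increasing,'' \emph{Trans. Amer. Math. Soc.}, vol.~53, 1943.
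\end{thebibliography}
\end{document}
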